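# Lagrange multipliers and subgradients of optimal value functions at the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's formula for the subgradients of the optimal value function of a finite-dimensional program, under his local boundedness condition of tameness, is extended beyond locally Lipschitzian data. The objective need only be lower semicontinuous. The constraint functions need only have a concave modulus of continuity $\omega$ with $\int_0^1 t\,\omega(t)^{-4}dt=\infty$. Multipliers are still defined by the ordinary Lagrangian, now through limits of approximate critical points. The condition admits Hölder exponent $1/2$, and even $\omega(t)=t^{1/2}(\log 1/t)^{1/4}$. An example in $\mathbb R^{13}$ with one constraint shows that neither exponent can be relaxed.

*Key words:* Lagrange Multipliers, Subgradients, Marginal Values, Hölder Continuity, Scalarization.

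## 1. Introduction

We are concerned with the problems

$$
(\mathrm P_{u,v})\qquad
\begin{array}{l}
\text{minimize } f_0(v,x)\text{ over } x\in\mathbb R^n\text{ subject to }(v,x)\in D,\\
f_i(v,x)+u_i\le0\ \ (1\le i\le s),\qquad f_i(v,x)+u_i=0\ \ (s<i\le m),
\end{array}
$$

and with their optimal value $p(u,v)$ as a function of $u\in\mathbb R^m$ and $v\in\mathbb R^d$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A mapping $F$ has modulus $\omega$ on a set if $|F(a)-F(a')|\le\omega(|a-a'|)$ there. We call $\omega$ *admissible* if

$$\int_0^1\frac{t\,dt}{\omega(t)^4}=\infty.\tag{1.1}$$

Except in Section 6, the following assumptions are in force. The set $D$ is closed, and $f_0$ is finite and lower semicontinuous on $D$. The mapping $f=(f_1,\dots,f_m)$ is defined on an open set including $D$ and has an admissible modulus near each point of $D$. This covers

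(a) *the Lipschitzian case*, where $f_0,\dots,f_m$ are locally Lipschitzian;

(b) *the Hölder case*, $\omega(t)=ct^\alpha$ with $\frac12\le\alpha\le1$, which allows constraint functions like $\sum_k|x_k|^{1/2}$, as well as nowhere differentiable ones;

(c) *the logarithmic case*, $\omega(t)=ct^{1/2}(\log1/t)^\gamma$ for small $t$, with $0<\gamma\le\frac14$.

In case (a), Rockafellar [16, Theorem 2], following work of Clarke [6] and Gauvin [8], proved for tame problems that the Clarke subgradients of $p$ are generated by normal and degenerate multiplier vectors. These vectors are defined by stationarity of one scalar function, the Lagrangian. His estimate has since been refined through limiting subgradients [12, 15, 17], enhanced multipliers (Ye and Zhang [18]) and directional subgradients (Bai and Ye [2], Mao and Ye [13]). Bolte, Pauwels and Traoré [4] have related such estimates to conservative fields in the definable setting.

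For general nonsmooth data, the Lagrangian versions of these results assume Lipschitzian constraints. Two other kinds of results are available without that assumption. One kind uses subgradients of the whole perturbation function [17, Theorem 10.13], or coderivatives, which are normals to the graph of the constraint mapping [3, 9, 15]. The usual passage from coderivatives back to the Lagrangian is the scalarization formula [15, Theorem 1.90], and it again assumes Lipschitz continuity. The other kind, represented by the multiplier rule of Borwein, Treiman and Zhu [5], takes subgradients of the individual functions at different points. It cannot register cancellation among the functions, as an example in Section 3 illustrates.

Our aim is to find how much continuity the Lagrangian form requires. Theorem 2 shows that for tame problems (1.1) suffices, for limiting as well as Clarke subgradients. The multiplier must be allowed to vary in the limit defining stationarity, which makes no difference in case (a). In that case we recover known estimates, including Rockafellar's. Outside it we identify the abstract estimate of [17, Theorem 10.13] with a Lagrangian one.

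Rockafellar's proof minimizes an augmented Lagrangian and then discards the quadratic penalty as a higher-order term. This reasoning survives while $\omega(t)^2=o(t)$, so exponents $\alpha>\frac12$ need no new idea. At $\alpha=\frac12$ the penalty can be of first order, and in case (c) it can be larger still. We show instead that the absence of multipliers produces a random walk of bounded speed along which the constraint values keep diffusing, and that (1.1) forbids such walks.

The powers in (1.1) are not an accident of the method. Put

$$\omega_\nu(t)=t^{1/2}(\log1/t)^{1/4}(\log\log1/t)^\nu\tag{1.2}$$

for small $t$, continued along a tangent line so as to be a modulus. It is admissible exactly when $\nu\le\frac14$. Theorem 3 shows that the estimates can fail when $\nu=2$. Hence the bounds $\alpha\ge\frac12$ and $\gamma\le\frac14$ are the best possible for a theorem covering all dimensions. We leave open whether (1.1) itself is necessary, and in particular the range $\frac14<\nu<2$.

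## 2. Regular, limiting and singular subgradients

Our notation follows [17]. Let $g$ be an extended-real-valued function on a Euclidean space, finite at $a$. A vector $\xi$ is a *regular subgradient*, written $\xi\in\hat\partial g(a)$, if

$$g(a')\ge g(a)+\xi\cdot(a'-a)+o(|a'-a|).$$

It is *proximal* if the error term can be taken as $-C|a'-a|^2$ near $a$.

Write $a^j\to_g a$ when $a^j\to a$ and $g(a^j)\to g(a)$. For such sequences and $\xi^j\in\hat\partial g(a^j)$, the limits of $\xi^j$ form the set $\partial g(a)$ of *limiting subgradients*. The limits of $\lambda_j\xi^j$ with $\lambda_j\downarrow0$ form the cone $\partial^\infty g(a)$ of *singular subgradients*.

The Clarke sets $\bar\partial g(a)$ and $\bar\partial^\infty g(a)$ consist of the $\xi$ for which $(\xi,-1)$, respectively $(\xi,0)$, is a Clarke normal to the epigraph at $(a,g(a))$. They are denoted by $\partial g(a)$ and $\partial^0g(a)$ in [16]. A cone is *pointed* if no sum of its nonzero elements vanishes. We call $g$ *locally lower semicontinuous* at $a$ if its epigraph is closed near $(a,g(a))$.

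**Proposition 1.** *Let $g$ be finite and locally lower semicontinuous at $a$.*

(i) *Every element of $\partial g(a)$ is a limit of proximal subgradients at points $a^j\to_g a$.*

(ii) *If $h$ has Lipschitz constant $\kappa$ near $a$, then $\partial(g+h)(a)\subset\partial g(a)+\kappa\mathbb B$, where $\mathbb B$ is the closed unit ball.*

(iii) *$g$ is Lipschitzian near $a$ if and only if $\partial^\infty g(a)=\{0\}$. It is then strictly differentiable at $a$ if $\partial g(a)$ is a singleton.*

(iv) *One has*
$$\bar\partial g(a)=\operatorname{cl\,co}[\partial g(a)+\partial^\infty g(a)],\qquad \bar\partial^\infty g(a)\supset\operatorname{cl\,co}\partial^\infty g(a).$$
*The inclusion is an equality if $\partial g(a)=\emptyset$ or $\partial^\infty g(a)$ is pointed. In the pointed case both closures can be omitted, and $\bar\partial^\infty g(a)$ is pointed.*

For (i)–(iii) see [17, 8.47, 10.10, 9.13, 9.18]. Assertion (iv) is [16, Proposition 15], applied to the limiting normal cone to the epigraph as described in [17, Theorem 8.9].

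## 3. Multiplier sets and the multiplier rule

With $\delta_D$ the indicator of $D$, let
$$L_{\lambda,y}=\lambda f_0+y\cdot f+\delta_D.$$
For $x$ feasible in $(\mathrm P_{u,v})$ and $\lambda\ge0$, define $M_\lambda(u,v,x)$ as the set of pairs $(y,z)$ such that

$$y_i\ge0\quad\text{and}\quad y_i[f_i(v,x)+u_i]=0\qquad(1\le i\le s),\tag{3.1}$$

and such that there are $\lambda_j>0$, $y^j\in\mathbb R^m$, $(v^j,x^j)\in D$ and vectors $(z^j,\xi^j)$ with

$$
\begin{gathered}
(z^j,\xi^j)\in\hat\partial L_{\lambda_j,y^j}(v^j,x^j),\qquad f_0(v^j,x^j)\to f_0(v,x),\\
(\lambda_j,y^j,v^j,x^j,z^j,\xi^j)\to(\lambda,y,v,x,z,0).
\end{gathered}\tag{3.2}
$$

We write $M$ for $M_1$. As in [16], the problem is *calm* at a locally optimal solution $x$ if, for some $\kappa$,
$$f_0(v',x')\ge f_0(v,x)-\kappa|(u',v')-(u,v)|$$
whenever $(u',v',x')$ is near $(u,v,x)$ and $x'$ is feasible in $(\mathrm P_{u',v'})$.

**Theorem 1.** *Under the assumptions of Section 1, let $x$ be locally optimal in $(\mathrm P_{u,v})$.*

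(i) *Calmness at $x$ implies $M(u,v,x)\ne\emptyset$.*

(ii) *The condition $M_0(u,v,x)=\{0\}$ implies calmness at $x$ and compactness of $M(u,v,x)$.*

This will be deduced from Theorem 2 in Section 5. We first record the elementary properties of the multiplier sets.

**Proposition 2.** *One has $tM_\lambda=M_{t\lambda}$ for $t>0$. Suppose that $(y^j,z^j)\in M_{\lambda_j}(u^j,v^j,x^j)$, that*
$$(\lambda_j,u^j,v^j,x^j,y^j,z^j)\to(\lambda,u,v,x,y,z),$$
*and that $f_0(v^j,x^j)\to f_0(v,x)$. Then $(y,z)\in M_\lambda(u,v,x)$.*

*Proof.* The first assertion follows from $tL_{\lambda,y}=L_{t\lambda,ty}$. Feasibility and (3.1) pass to the limit because $D$ is closed and $f$ is continuous on it. A diagonal choice gives (3.2). ∎

**Proposition 3.** *In the Lipschitzian case* (a)*, sequences satisfying* (3.2) *exist if and only if $(z,0)\in\partial L_{\lambda,y}(v,x)$. In particular, $M$ and $M_0$ are included in the sets $K$ and $K_0$ of* [16]*, which are defined by* (3.1) *and $(z,0)\in\bar\partial L_{\lambda,y}(v,x)$ with $\lambda=1$ and $\lambda=0$.*

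*Proof.* Near $(v,x)$, the functions $L_{\lambda_j,y^j}$ and $L_{\lambda,y}$ differ by a function whose Lipschitz constant tends to zero. Apply Proposition 1(ii) in each direction and choose diagonal sequences. ∎

**Examples.** Take $D=\mathbb R$, no parameter $v$, and one equality constraint, with $f_1(x)=\operatorname{sgn}(x)|x|^{1/2}$. Consider $u=x=0$.

If $f_0(x)=x$, then $p(u)=-u|u|$, and $M=M_0=\{0\}$. However, $\bar\partial L_{1,y}(0)$ is $\{1\}$ for $y=0$ and empty otherwise. Thus $K=\emptyset$, so the variation of $y^j$ in (3.2) is indispensable.

If $f_0=-f_1$, then $p(u)=u$, $M=\{1\}$ and $M_0=\{0\}$. By contrast, the separated condition $f_0'(x')+yf_1'(x'')=0$ has solutions $x',x''$ arbitrarily near $0$ for every $y>0$.

## 4. Tameness and the estimation theorem

Following [16], we call $(\mathrm P_{u,v})$ *tame* with respect to a compact set $A\subset\mathbb R^n$ if for each $\epsilon>0$ there are $\delta>0$ and $\alpha>p(u,v)$ with this property: whenever $|(u',v')-(u,v)|<\delta$ and $p(u',v')<\alpha$, the value of $(\mathrm P_{u',v'})$ is unchanged by the extra constraint $\operatorname{dist}(x,A)\le\epsilon$.

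The argument of [16, Proposition 8] adapts to our objectives as follows.

**Proposition 4.** *If $(\mathrm P_{u,v})$ is tame with respect to $A$, then $p$ is finite and locally lower semicontinuous at $(u,v)$. Every sequence $(u^j,v^j)\to_p(u,v)$ has a subsequence along which there are optimal solutions $x^j$ converging to an optimal solution $x\in A$ of $(\mathrm P_{u,v})$.*

*Proof.* Let $p_\epsilon$ be the value function under the extra constraint. By compactness, $p_\epsilon$ is lower semicontinuous, never $-\infty$, and attained where finite. Near $(u,v)$ we have $\min\{p,\alpha\}=\min\{p_\epsilon,\alpha\}$, which gives the first assertion.

For each $\epsilon$ and all large $j$, it follows that $(\mathrm P_{u^j,v^j})$ has an optimal solution within $\epsilon$ of $A$. A subsequence of such solutions therefore converges to a feasible $x\in A$. Finally, $f_0(v,x)\le\lim p(u^j,v^j)=p(u,v)$. ∎

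**Theorem 2.** *Let $D$ be closed, let $f_0$ be finite and lower semicontinuous on $D$, and let $f$ have an admissible modulus near each point of $D$.*

(i) *For every optimal solution $x$ of $(\mathrm P_{u,v})$ one has $\hat\partial p(u,v)\subset M(u,v,x)$.*

(ii) *Suppose $(\mathrm P_{u,v})$ is tame with respect to $A$. Let $X$ be a set of optimal solutions containing all those in $A$. Then*
$$\partial p(u,v)\subset\bigcup_{x\in X}M(u,v,x),\qquad \partial^\infty p(u,v)\subset\bigcup_{x\in X}M_0(u,v,x).\tag{4.1}$$

(iii) *In the situation of* (ii)*, put*
$$Y=\bar\partial p(u,v)\cap\bigcup_{x\in X}M(u,v,x),\qquad Y_0=\bar\partial^\infty p(u,v)\cap\bigcup_{x\in X}M_0(u,v,x).$$
*Then*
$$\bar\partial p(u,v)=\operatorname{cl\,co}[Y+Y_0],\qquad \bar\partial^\infty p(u,v)\supset\operatorname{cl\,co}Y_0.\tag{4.2}$$
*The inclusion is an equality if $Y=\emptyset$ or $Y_0$ is pointed. In the pointed case both closures can be omitted, and $\bar\partial^\infty p(u,v)$ is pointed.*

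The proof is in Section 5. Two consequences can be drawn at once.

**Corollary 1** (Rockafellar [16, Theorem 2])**.** *In the Lipschitzian case* (a)*, Theorem* 2(iii) *holds with $K,K_0$ in place of $M,M_0$.*

*Proof.* By Proposition 3 the replacement enlarges $Y$ and $Y_0$ within the closed convex sets $\bar\partial p(u,v)$ and $\bar\partial^\infty p(u,v)$. The conclusions persist because convexity of the Clarke normal cone gives
$$\bar\partial p(u,v)+\bar\partial^\infty p(u,v)\subset\bar\partial p(u,v).\tag{4.3}$$
∎

**Corollary 2.** *In the situation of Theorem* 2(ii)*, suppose $M_0(u,v,x)=\{0\}$ for all $x\in X$. Then $p$ is Lipschitzian near $(u,v)$, and*
$$\bar\partial p(u,v)\subset\operatorname{co}\bigcup_{x\in X}M(u,v,x).$$
*If the union consists of one pair $(y,z)$, then $p$ is strictly differentiable at $(u,v)$ with gradient $(y,z)$.*

*Proof.* Combine Theorem 2(ii),(iii) with Proposition 1(iii). ∎

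## 5. The central arguments

Condition (1.1) enters only through the next proposition. Consider a random sequence $0=a_0,a_1,\dots,a_N$ in a Euclidean space, defined on a finite probability space. Let $\mathrm E_j$ denote conditional expectation given $a_0,\dots,a_j$. For a mapping $F$ put

$$\Delta_j=F(a_{j+1})-F(a_j),\qquad Q_j=\mathrm E|\Delta_j|^2,\qquad V_j=\mathrm E\,|\mathrm E_j\Delta_j|.$$

Thus $Q=\sum Q_j$ measures the quadratic variation of $F$ along the sequence, and $V=\sum V_j$ measures its drift.

Suppose that $c$ is a random vector determined by $a_0,\dots,a_i$, and that $|F(a_j)-c|\le r$ for $i\le j<i+\ell$. Expanding $|F(a_j)-c+\Delta_j|^2$ and summing over $j$ gives

$$\Big|\,\mathrm E|F(a_{i+\ell})-c|^2-\mathrm E|F(a_i)-c|^2-\sum_{j=i}^{i+\ell-1}Q_j\Big|\le2r\sum_{j=i}^{i+\ell-1}V_j.\tag{5.1}$$

**Proposition 5.** *Let $T,\bar Q,\bar V>0$, and let $F$ have an admissible modulus $\omega$ on $2T\mathbb B$. For all sufficiently large $N=2^J$, no sequence as above satisfies*
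$$|a_{j+1}-a_j|\le T/N\ \text{ for all }j,\qquad Q\ge\bar Q,\qquad V\le\bar V.$$

*Proof.* Suppose there is such a sequence. Extend it constantly to $j<0$ and $j>N$. For $0\le k\le J$ put $\ell=2^{J-k}$ and $t_k=2^{-k}T=\ell T/N$, and define

$$e_{i,k}=a_{i+\ell}-2a_i+a_{i-\ell},\qquad b_k=\frac1{Nt_k^2}\sum_{i\in\mathbb Z}\mathrm E|e_{i,k}|^2.$$

We first use a discrete form of the familiar fact that the deviations of a Lipschitzian curve from linearity are square summable over scales (cf. Jones [10]). Let
$$\Gamma(\ell)=\frac1{N(\ell T/N)^2}\sum_{i\in\mathbb Z}\mathrm E|a_{i+\ell}-a_i|^2.$$
Then $\Gamma(1)\le1$, and the parallelogram law gives $b_k=4\Gamma(\ell)-4\Gamma(2\ell)$. Hence

$$\sum_{k=0}^Jb_k\le4.\tag{5.2}$$

Next we predict $F(a_{i+\ell})$ by $c=F(2a_i-a_{i-\ell})$. The point $2a_i-a_{i-\ell}$ lies in $2T\mathbb B$, and it is within $2t_k$ of $a_j$ for $i\le j<i+\ell$. So (5.1) yields

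$$\sum_{j=i}^{i+\ell-1}\big[Q_j-2\omega(2t_k)V_j\big]\le\mathrm E\,\omega(|e_{i,k}|)^2\le\omega(\tau)^2\Big(1+\frac{\mathrm E|e_{i,k}|^2}{\tau^2}\Big)$$

for every $\tau>0$, the last step by concavity. Sum over $1-\ell\le i\le N-1$. There are at most $2N$ such indices, and each $j\in\{0,\dots,N-1\}$ is counted $\ell$ times. Therefore

$$\bar Q-2\omega(2t_k)\bar V\le2^k\omega(\tau)^2\big(2+t_k^2b_k/\tau^2\big).\tag{5.3}$$

Choose $k_0$ so that, for $k\ge k_0$, we have $2\omega(2t_k)\bar V\le\bar Q/4$ and there is $\tau_k$ with $\omega(\tau_k)^2=2^{-k}\bar Q/4$. Neither $k_0$ nor $\tau_k$ depends on $J$, and $\tau_k\downarrow0$. With $\tau=\tau_k$, inequality (5.3) gives $b_k\ge\tau_k^2/t_k^2$. By (5.2),
$$\sum_{k=k_0}^J4^k\tau_k^2\le4T^2.$$
If $J$ could be arbitrarily large, we would obtain

$$\int_0^{\tau_{k_0}}\frac{t\,dt}{\omega(t)^4}\le\sum_{k\ge k_0}\frac{\tau_k^2}{2\,\omega(\tau_{k+1})^4}=\frac{32}{\bar Q^2}\sum_{k\ge k_0}4^k\tau_k^2<\infty,$$

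contrary to (1.1). ∎

We can now remove a quadratic penalty even when it is not negligible to first order. The proof uses a simple case of the decrease principle [7, Chapter 3], and a construction in the spirit of stochastic viability [1].

**Proposition 6.** *Let $\varphi$ be lower semicontinuous with values in $(-\infty,\infty]$ and finite at $\bar a$. Let $F$ have an admissible modulus $\omega$ near $\bar a$. Suppose that, for some $C>0$, the function $\varphi+C|F-F(\bar a)|^2$ has a local minimum at $\bar a$. Then there exist*
$$a^j\to_\varphi\bar a,\qquad y^j\to0,\qquad \xi^j\to0\qquad\text{with}\qquad \xi^j\in\hat\partial(\varphi+y^j\cdot F)(a^j).$$

*Proof.* Normalize so that $\bar a$, $\varphi(\bar a)$ and $F(\bar a)$ are zero. If the conclusion fails, then for every sufficiently small $\epsilon\in(0,1)$,
$$\xi\in\hat\partial(\varphi+y\cdot F)(a),\quad |a|\le\epsilon,\quad |y|\le\epsilon,\quad \varphi(a)\le\epsilon\quad\Longrightarrow\quad|\xi|\ge\epsilon.$$
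Take $\epsilon$ so small that on $\epsilon\mathbb B$ the modulus is valid and $\varphi\ge-C|F|^2$.

To dispose of the restriction $\varphi(a)\le\epsilon$, adjoin a real variable $\theta$, on which $F$ does not depend, and let
$$\psi(a,\theta)=\min\{\varphi(a),\ \epsilon/2+\theta\}.$$
A regular subgradient of a minimum is a regular subgradient of each active branch. For $|(a,\theta)|\le\epsilon/2$, the first branch can be active only if $\varphi(a)\le\epsilon$. On the second branch, the $\theta$-component of any subgradient is $1$.

Rename $(a,\theta)$ as $a$. We now have a finite lower semicontinuous function $\psi$ with $\psi(0)=0$ such that, for $|a|\le\epsilon/2$ and $|y|\le\epsilon$,

$$\psi(a)\ge-C|F(a)|^2,\qquad |\xi|\ge\epsilon\ \text{ for all }\xi\in\hat\partial(\psi+y\cdot F)(a).\tag{5.4}$$

Fix $T\in(0,\epsilon/4]$ with $2C\omega(T)\le\epsilon$. Let $N=2^J$ and $\delta=T/N$, and consider a point $a$ with $|a|\le T-\delta$. For $|y|\le\epsilon$, minimize
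$$\psi(a')+y\cdot F(a')+\frac{\epsilon}{2\delta}|a'-a|^2\quad\text{over }|a'-a|\le\delta.$$
An interior minimizer would give a regular subgradient of $\psi+y\cdot F$ of norm less than $\epsilon$. A minimizer $a'$ therefore lies on the boundary, and

$$\psi(a')-\psi(a)+y\cdot[F(a')-F(a)]\le-\epsilon\delta/2.\tag{5.5}$$

We claim that the convex hull of the set
$$\{(\psi(a')-\psi(a),\,F(a')-F(a)) : |a'-a|\le\delta\}$$
meets the open convex set $G=\{(\alpha,b):\alpha+\epsilon|b|<-\epsilon\delta/4\}$. Otherwise some nonzero functional $\lambda\alpha+y\cdot b$ is bounded below on the first set by its supremum over $G$. Finiteness of this supremum forces $|y|\le\epsilon\lambda$, so we may take $\lambda=1$. The supremum is then $-\epsilon\delta/4$, which contradicts (5.5).

The claim provides a finitely supported probability distribution for $a'$ on $a+\delta\mathbb B$ with
$$\mathrm E\psi(a')+\epsilon\,|\mathrm EF(a')-F(a)|\le\psi(a)-\epsilon\delta/4.$$
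Use these distributions as transition laws for $N$ steps from $a_0=0$. Summing and applying (5.4), we get

$$\epsilon T/4+\epsilon V\le-\mathrm E\psi(a_N)\le C\,\mathrm E|F(a_N)|^2.$$

The right side is at most $C\omega(T)^2$, so $V\le C\omega(T)^2/\epsilon$. By (5.1) with $c=0$, the right side is also at most
$$CQ+2C\omega(T)V\le CQ+\epsilon V,$$
so $Q\ge\epsilon T/(4C)$. Both bounds are independent of $J$, contradicting Proposition 5. ∎

**Proposition 7.** *Let $\varphi$ be lower semicontinuous with values in $(-\infty,\infty]$ and finite at $\bar a$. Let $F$ have an admissible modulus near each point of $\operatorname{cl}\operatorname{dom}\varphi$. Define $\Phi(a,b)=\varphi(a)$ if $a\in\operatorname{dom}\varphi$ and $F(a)+b=0$, and $\Phi(a,b)=\infty$ otherwise. Then $(\xi,y)\in\partial\Phi(\bar a,-F(\bar a))$ if and only if there exist*
$$a^j\to_\varphi\bar a,\qquad y^j\to y,\qquad \xi^j\to\xi\qquad\text{with}\qquad \xi^j\in\hat\partial(\varphi+y^j\cdot F)(a^j).\tag{5.6}$$

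*Proof.* The last relation in (5.6) implies directly that $(\xi^j,y^j)\in\hat\partial\Phi(a^j,-F(a^j))$. This proves sufficiency.

For necessity, note that $\Phi$ is lower semicontinuous. By Proposition 1(i) and a diagonal choice, it is enough to treat a proximal subgradient $(\xi,y)$. Its defining inequality says that, for some $C>0$, the function
$$\varphi_1(a)=\varphi(a)+y\cdot F(a)-\xi\cdot a+C|a-\bar a|^2$$
satisfies the hypothesis of Proposition 6. The last two terms are smooth, and their gradient tends to $-\xi$ as $a\to\bar a$. Proposition 6 therefore yields (5.6). ∎

**Proof of Theorem 2.** Let $\Theta=(-\infty,0]^s\times\{0\}\subset\mathbb R^m$. For $a=(w,x',q)$ put
$$\varphi(a)=f_0(w,x')+\delta_D(w,x')+\delta_\Theta(q),\qquad F(a)=(f(w,x')-q,\,-w).$$
Every modulus satisfies $\omega(t)\ge\omega(1)t$ on $[0,1]$, so the linear terms preserve the local existence of an admissible modulus. With $\Phi$ as in Proposition 7, we have $p(b)=\inf_a\Phi(a,b)$.

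(i) Let $x$ be optimal and $(y,z)\in\hat\partial p(u,v)$. Put $\bar a=(v,x,f(v,x)+u)$. Since $\Phi(a,b)\ge p(b)$, with equality at $(\bar a,(u,v))$, the vector $(0,(y,z))$ is a regular subgradient of $\Phi$ there.

Proposition 7 gives $(w^j,x^j,q^j)\to_\varphi\bar a$ and $(y^j,z^j)\to(y,z)$ such that the functions
$$\big[L_{1,y^j}(w,x')-z^j\cdot w\big]+\big[\delta_\Theta(q)-y^j\cdot q\big]$$
have regular subgradients at $(w^j,x^j,q^j)$ tending to zero. The $(w,x')$-components give (3.2) with $\lambda_j=1$. The $q$-components show that $y$ is a limit of normals to the convex set $\Theta$ at $q^j$. Hence $y$ is normal to $\Theta$ at $f(v,x)+u$, which is (3.1).

(ii) An element of $\partial p(u,v)$ or $\partial^\infty p(u,v)$ is a limit of vectors $\lambda_j(y^j,z^j)$, with $(y^j,z^j)\in\hat\partial p(u^j,v^j)$ and $(u^j,v^j)\to_p(u,v)$. Here $\lambda_j\equiv1$ or $\lambda_j\downarrow0$, respectively. Proposition 4 supplies, along a subsequence, optimal solutions $x^j\to x\in X$, whose objective values converge to $f_0(v,x)$. By (i), $\lambda_j(y^j,z^j)\in M_{\lambda_j}(u^j,v^j,x^j)$. Proposition 2 now gives (4.1).

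(iii) By (ii),
$$\partial p(u,v)\subset Y\subset\bar\partial p(u,v),\qquad \partial^\infty p(u,v)\subset Y_0\subset\bar\partial^\infty p(u,v).$$
All the assertions follow from these inclusions, Proposition 1(iv) and (4.3). ∎

**Proof of Theorem 1.** For $0\le\eta<\epsilon$, add the constraint $|x'-x|\le\epsilon$ to the problem, and add the $\mathscr C^1$ function $\max\{|x'-x|-\eta,0\}^2$ to the objective. The new problem is tame; call its value function $\tilde p$. For small $\epsilon$ we have $\tilde p(u,v)=f_0(v,x)$, and the optimal solutions are the feasible $x'$ with $|x'-x|\le\eta$ and $f_0(v,x')=f_0(v,x)$. At these points the added constraint is inactive and the added function has zero gradient, so the multiplier sets are unchanged.

For (i), take $\eta=0$. By calmness, $\tilde p+\kappa|\cdot-(u,v)|$ has a local minimum at $(u,v)$ when $\epsilon$ is small. Proposition 1(ii) and (4.1) give $\emptyset\ne\partial\tilde p(u,v)\subset M(u,v,x)$.

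For (ii), take $\eta>0$ small. Then $M_0(u,v,x')$ has no nonzero element at any of the optimal points $x'$. Otherwise, normalizing and letting $\eta\downarrow0$, we would obtain a unit vector in $M_0(u,v,x)$ from Proposition 2. By (4.1) and Proposition 1(iii), $\tilde p$ is Lipschitzian near $(u,v)$. This gives calmness, since $f_0(v',x')\ge\tilde p(u',v')$ for feasible $x'$ with $|x'-x|\le\eta$.

Finally, $M(u,v,x)$ is closed by Proposition 2. If it were unbounded, normalization would again produce a unit vector in $M_0(u,v,x)$. ∎

## 6. Sharpness of the exponents

In this section $D$ is the whole space, there is no parameter $v$, and $\omega_\nu$ is the modulus (1.2).

**Theorem 3.** *There are functions $f_0,f_1:\mathbb R^{13}\to\mathbb R$, each having a multiple of $\omega_2$ as a modulus on every bounded set, such that the problem*
$$\text{minimize } f_0(x)\text{ subject to } f_1(x)+u=0$$
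*is tame at $u=0$, has there the unique optimal solution $x=0$, and satisfies*
$$p(u)\ge p(0)-4u^2\ \text{ for all }u,\qquad\text{yet}\qquad M(0,0)=\emptyset.$$
*Consequently Theorem* 1(i) *and all three parts of Theorem* 2 *become false if one allows the moduli $ct^\alpha$ for any $0<\alpha<\frac12$, or $ct^{1/2}(\log1/t)^\gamma$ for any $\gamma>\frac14$.*

We first construct a family of paths along which every Lagrangian can be decreased. We then encode the current value of a path by a point moving at bounded speed.

A *path* will be a continuous real function on $(-\infty,1]$ that vanishes for $t\le0$. For a path $w$ and $k\ge1$, define

$$U_k(t)=4^k\int_0^\infty e^{-4^k\tau}w(t-\tau)\,d\tau,\qquad \zeta_k=2^k(w-U_k),\qquad c_k=\frac1{k(k+1)}.$$

Note that $U_k'=4^k(w-U_k)$ and $\sum c_k=1$. Let $W$ be the set of paths for which
$$S_w(t):=\sum_{k\ge1}c_k\cosh\zeta_k(t)\le9\quad\text{for all }t.$$
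It contains the zero path. For $w\in W$ define another path,
$$h_w(t)=\tfrac12\max\{t,0\}+\sum_{k\ge1}4^{-k}c_k\big(\cosh\zeta_k(t)-1\big).$$
The value $h_w(t)$ depends only on $w$ up to time $t$.

**Proposition 8.** (i) *In the uniform norm, $W$ is compact and $w\mapsto h_w$ is continuous. There is $C_0$ such that, for every $w\in W$, both $g=w$ and $g=h_w$ satisfy*
$$|g(t)-g(t')|\le C_02^{-k}\log(k+2)\quad\text{when }|t-t'|\le4^{-k},\ k\ge0.$$

(ii) *Let $w\in W$, $t\in[0,1)$ and $y\in\mathbb R$. For every sufficiently small $\tau>0$ there is $\tilde w\in W$, equal to $w$ up to time $t$, with*
$$[h_{\tilde w}-4\tilde w^2+y\tilde w](t+\tau)\le[h_w-4w^2+yw](t)-\tau/2.\tag{6.1}$$

*Proof.* (i) On $W$ we have $|\zeta_k|\le\ell_k:=\log(18k(k+1))$. Hence $|w-U_k|\le2^{-k}\ell_k$ and $|U_k'|\le2^k\ell_k$. The oscillation of $w$ over a time $4^{-k}$ is thus at most $3\cdot2^{-k}\ell_k$. The case $k=0$ follows from $k=1$ by subdivision. Since $W$ is closed by Fatou's lemma, it is compact by the Arzelà–Ascoli theorem.

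If $\theta$ bounds the oscillation of $w$ on all intervals of length $|t-t'|$, then $|\zeta_k(t)-\zeta_k(t')|\le2^{k+1}\theta$. Between these two values, $c_k|\sinh|\le9$. Therefore
$$|h_w(t)-h_w(t')|\le|t-t'|/2+18\theta.$$
The same calculation gives $\|h_w-h_{\tilde w}\|\le18\|w-\tilde w\|$.

(ii) If $w$ is continued after $t$ with constant slope $b$, then
$$\zeta_k(t+\tau')=e^{-4^k\tau'}\zeta_k(t)+2^{-k}b\,(1-e^{-4^k\tau'}).\tag{6.2}$$

Suppose $S_w(t)>3$, and take $b=0$. Every $|\zeta_k|$ is then nonincreasing after $t$, so $\tilde w\in W$. Some finite partial sum of $\sum c_k(\cosh\zeta_k(t)-1)$ exceeds $2$. Because $\zeta\sinh\zeta\ge\cosh\zeta-1$, the corresponding part of the series in $h_{\tilde w}$ has right derivative less than $-2$ at $t$. The remaining terms of the series do not increase, and (6.1) follows.

Suppose instead that $S_w(t)\le3$. Continue with slope $b=\pm\tau^{-1/2}$ for a time $\tau$, and constantly afterward. For $\tau'\le\tau$, the last term of (6.2) has absolute value at most
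$$\min\{2^k\sqrt\tau,\ (2^k\sqrt\tau)^{-1}\}\le1.$$
Thus $S_{\tilde w}\le3e<9$ after $t$, and both continuations lie in $W$. For $|\eta|\le1$, the mean of $\cosh(\zeta\pm\eta)$ is $\cosh\zeta\cosh\eta\le(1+\eta^2)\cosh\zeta$.

Averaged over the two signs, the increment of $h$ is therefore at most $\tau/2+\tau S_w(t)\le7\tau/2$. The mean increments of $w^2$ and $w$ are $\tau$ and $0$. So one of the two signs satisfies (6.1). ∎

The encoding borrows the branching pattern of Laakso's graphs [11], along with two standard devices of harmonic analysis: Riesz products and grids shifted by thirds.

Put $\sigma_k=2^{-18k}$ and $r_k=9C_02^{-9k}\log(k+2)$, so that $r_{k-1}\le2^9r_k$. The paths in Proposition 8(i) satisfy

$$|g(t)-g(t')|\le r_k\quad\text{when }|t-t'|\le\sigma_k,\ k\ge0.\tag{6.3}$$

In particular $|g|\le r_0$.

For $j=0,1,2$, the nested grids $j/3+\sigma_k\mathbb Z$ divide the line into left-closed, right-open *cells of level $k$*. Let $d_k^j(t)$ be the distance from $t$ to $j/3+\sigma_k\mathbb Z$. It is nonincreasing in $k$ and at most $\sigma_k/2$. Since $2^{18}\equiv1\pmod3$, this grid equals $\sigma_k(j/3+\mathbb Z)$. Consequently,

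$$\text{for given }t\text{ and }k,\text{ at most one }j\text{ has }d_k^j(t)<\sigma_k/6.\tag{6.4}$$

A cell of level $k\ge1$ in grid $j$ is *active* if $d_{k-1}^j\ge\sigma_{k-1}/12$ throughout it.

A *labelling* of $g$ assigns to each cell $I$ of level $k\ge1$ meeting $[0,1]$ an integer $n_I$ with
$$|n_Ir_k-g(\min I)|\le r_k/2.$$
For $t\in I$, let $a_k^j(t)\in\{0,\dots,2^{11}-1\}$ be the residue of $n_I$ modulo $2^{11}$ if $I$ is active, and $0$ otherwise.

Put $\beta_k=\beta/(\sqrt k\log(k+1))$, with $\beta>0$ so small that $\sum(2^{11}\beta_k)^2\le1$. Suppressing $j$, and with $d_l'=\pm1$ the right derivative, define complex functions on $[0,1]$ by

$$R_k=\prod_{l=1}^k(1+\mathrm i\beta_la_ld_l'),\qquad Z^j(t)=t+\sum_{k\ge1}\mathrm i\beta_ka_k(t)R_{k-1}(t)\,d_k(t),\tag{6.5}$$

where $R_0=1$. Write $Z=(Z^0,Z^1,Z^2)\in\mathbb C^3$.

**Proposition 9.** *Each $Z^j$ has Lipschitz constant $2$ and vanishes at $0$. The value $Z(t)$ depends only on the labels of cells containing $t$, and it is jointly continuous in $t$ and the labels, taken with the product topology. There is $C$ such that any two labelled paths $g,\tilde g$ satisfying* (6.3) *obey*
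$$|g(t)-\tilde g(\tilde t)|\le C\,\omega_{3/2}\big(|t-\tilde t|+|Z(t)-\tilde Z(\tilde t)|\big)\qquad(t,\tilde t\in[0,1]).\tag{6.6}$$

*Proof.* We have $1\le|R_k|\le e^{1/2}<2$, and $R_{k-1}$ is constant on cells of level $k$. The $k$th term of the series in (6.5) is therefore continuous and piecewise linear, with derivative $R_k-R_{k-1}$. Thus the partial sums for $Z^j$ have derivative $R_k$. They converge uniformly in $t$ and the labels, and each involves finitely many labels. Cells containing $0$ have label $0$. This proves everything except (6.6).

For (6.6) we claim that

$$|g(t)-\tilde g(t)|>3r_k\quad\Longrightarrow\quad|Z^j(t)-\tilde Z^j(t)|\ge\beta_k\sigma_k/12\ \text{ for some }j.\tag{6.7}$$

Let $l\le k$ be the first index with $|g(t)-\tilde g(t)|>3r_l$. Then $l\ge1$. By (6.4), some grid $j$ has both $d_l(t)\ge\sigma_l/6$ and $d_{l-1}(t)\ge\sigma_{l-1}/6$. Its level-$l$ cell $I$ containing $t$ is active. Since $|n_Ir_l-g(t)|\le3r_l/2$, and likewise for $\tilde g$, we have
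$$0<|n_I-\tilde n_I|\le3r_{l-1}/r_l+3<2^{11}.$$
Hence $a_l(t)\ne\tilde a_l(t)$.

Let $l'\le l$ be the first level at which the digits at $t$ differ in this grid. The earlier terms of (6.5) agree, as do the factors $R_{l'-1}(t)$. The terms of level $l'$ therefore differ by at least $\beta_{l'}d_{l'}(t)$.

A nonzero term of level $\mu>l'$ comes from an active cell. This forces $d_{l'}(t)\ge d_{\mu-1}(t)\ge\sigma_{\mu-1}/12$, that is, $\sigma_\mu\le12\cdot2^{-18}d_{l'}(t)$. Such a term has absolute value at most $2^{11}\beta_{l'}\sigma_\mu$. Summing the geometric series for both paths bounds the total contribution of later levels by
$$2\cdot2\cdot12\cdot2^{-7}\beta_{l'}d_{l'}(t)=\tfrac38\beta_{l'}d_{l'}(t).$$
Since $\beta_{l'}d_{l'}(t)\ge\beta_ld_l(t)\ge\beta_k\sigma_k/6$, this proves (6.7).

Now let $\Delta$ be the argument of $\omega_{3/2}$ in (6.6), and put $\rho_k=\beta_k\sigma_k/24$. We have $|Z^j(t)-\tilde Z^j(t)|\le2\Delta$ for each $j$. If $\Delta<\rho_k$, then (6.7) and (6.3) give $|g(t)-\tilde g(\tilde t)|\le4r_k$. As $k\to\infty$,
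$$\rho_{k+1}^{1/2}\asymp2^{-9k}k^{-1/4}(\log k)^{-1/2},\qquad \log(1/\rho_{k+1})\asymp k,$$
so $\omega_{3/2}(\rho_{k+1})\asymp r_k$. This proves (6.6) when $\rho_{k+1}\le\Delta<\rho_k$. For $\Delta=0$ let $k\to\infty$, and for $\Delta\ge\rho_1$ use $|g|,|\tilde g|\le r_0$. ∎

**Proof of Theorem 3.** Consider all choices of $t\in[0,1]$, of $w\in W$, and of labellings of $w$ and $h_w$. They form a compact space, since each label ranges over a fixed finite set and the labelling conditions are closed. Let $Z$ and $Z^*$ encode $w$ and $h_w$. The points
$$x=(t,Z(t),Z^*(t))\in\mathbb R\times\mathbb C^3\times\mathbb C^3=\mathbb R^{13}$$
then form a compact set $\Sigma$.

By (6.6), the formulas $\phi_0(x)=h_w(t)$ and $\phi_1(x)=w(t)$ define single-valued functions on $\Sigma$ with modulus $c\,\omega_{3/2}$, for some $c$. Extend them with the same modulus by McShane's formula [14]:
$$\phi_i(x)=\min_{a\in\Sigma}\big[\phi_i(a)+c\,\omega_{3/2}(|x-a|)\big].\tag{6.8}$$
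Set
$$f_1=\phi_1,\qquad f_0=\phi_0-4\phi_1^2+\omega_2(\operatorname{dist}(\cdot,\Sigma)).$$

These functions have the stated continuity and vanish at $0$. The function $f_0+4f_1^2$ is nonnegative, vanishes only at $0$, and has compact sublevel sets. Hence $p(u)\ge-4u^2$, $p(0)=0$, and $0$ is the only optimal solution for $u=0$. Tameness holds with $A=\{f_0+4f_1^2\le5\}$ and $\alpha=\delta=1$.

It remains to bound from below the norm of a vector $\xi\in\hat\partial(f_0+yf_1)(x)$.

First let $x\in\Sigma$, with $t<1$. Take $\tilde w$ from Proposition 8(ii). Label $\tilde w$ and $h_{\tilde w}$, keeping the old labels on all cells with left endpoint at most $t$. The new curve passes through $x$ at time $t$. At time $t+\tau$ it reaches a point $x_\tau\in\Sigma$ with
$$|x_\tau-x|\le\sqrt{1+6\cdot4}\,\tau=5\tau.$$
By (6.1), $f_0+yf_1$ decreases by at least $\tau/2$ from $x$ to $x_\tau$. Letting $\tau\downarrow0$ gives $|\xi|\ge1/10$.

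Next let $\rho=\operatorname{dist}(x,\Sigma)>0$. Move $x$ a distance $\tau<\rho$ toward a nearest point of $\Sigma$, so that its distance to $\Sigma$ becomes $\rho-\tau$. By (6.8) and concavity, each $\phi_i$ changes by at most $c[\omega_{3/2}(\rho)-\omega_{3/2}(\rho-\tau)]$. Letting $\tau\downarrow0$ gives
$$|\xi|\ge\omega_2'(\rho)-c\,\big(1+8|f_1(x)|+|y|\big)\,\omega_{3/2}'(\rho).$$
As $\rho\downarrow0$ we have $\omega_\nu'(\rho)\sim\omega_\nu(\rho)/(2\rho)$. The right side therefore tends to $\infty$, uniformly for bounded $x$ and $y$.

Thus, for $y$ in any bounded set, $|\xi|\ge1/10$ at all $x$ sufficiently near $0$. After division by $\lambda_j$, this excludes (3.2) with $\lambda=1$, so $M(0,0)=\emptyset$.

On the other hand, the problem is calm at $0$ and $0\in\hat\partial p(0)$. Since $\omega_2$ is dominated near $0$ by each modulus listed in the theorem, the final assertion follows. ∎

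## 7. Application to coderivatives and metric regularity

The coderivative $D^*F(\bar x)(y)$ of a continuous mapping $F$ consists of the vectors $\xi$ such that $(\xi,-y)$ is a limiting normal to the graph of $F$ at $(\bar x,F(\bar x))$. For Lipschitzian $F$ it equals $\partial(y\cdot F)(\bar x)$ [15, Theorem 1.90]. Our arguments give the following extension.

**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R^m$ have an admissible modulus near $\bar x$. Then, with the upper limit taken in the sense of sets,*
$$D^*F(\bar x)(y)=\limsup_{x\to\bar x,\ y'\to y}\hat\partial(y'\cdot F)(x).\tag{7.1}$$
*Moreover, $F$ is metrically regular at $\bar x$ if and only if there is $\epsilon>0$ such that*
$$|\xi|\ge\epsilon\quad\text{whenever}\quad\xi\in\hat\partial(y\cdot F)(x),\quad|y|=1,\quad|x-\bar x|\le\epsilon.$$

*Proof.* Formula (7.1) is Proposition 7 with $\varphi$ the indicator of a small closed ball around $\bar x$. By Mordukhovich's criterion [17, Theorem 9.43], metric regularity is equivalent to $0\notin D^*F(\bar x)(y)$ for all unit vectors $y$. The second assertion follows from (7.1) and compactness of the unit sphere. ∎

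**Remark.** The exponents $\frac12$ and $\frac14$ are sharp for (7.1) as well. For $F=(f_0,f_1)$ from Theorem 3, the inequality $f_0\ge-4f_1^2$ gives $0\in D^*F(0)(1,0)$. The right side of (7.1) does not contain $0$, because $M(0,0)=\emptyset$.
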